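# A SHORT PROOF OF THE DENSE GAIN OF CONVOLUTIONAL ARITHMETIC CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dense gain of a convolutional arithmetic circuit (ConvAC) measures how much wider a standard circuit must be to compute the same functions. The paper *A Tensor Analysis on Dense Connectivity via Convolutional Arithmetic Circuits* states that growth rate one and width decay $\lambda$ give the gain $1+1/\lambda$ almost surely, provided that the initial width $r$ and the number of features $M$ satisfy $r\le\sqrt M/(1+\lambda)$. We prove this by choosing weights in $\{0,1\}$ that make one matricization diagonal. The proof uses no tensor ranks and works for all $r\le M$ with $M\ge2$. The two upper bounds that accompany the theorem are false as stated, so $1+1/\lambda$ need not be the largest gain. We give counterexamples and prove corrected bounds that are attained.

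## 1 INTRODUCTION

Architectures such as ResNet (He et al., 2016) and DenseNet (Huang et al., 2017) let a layer read from several of its predecessors. The effect on expressive power can be studied exactly in ConvACs, whose score functions Cohen et al. (2016) described by hierarchical tensor decompositions. Anonymous (2018), cited below as [S], introduced dense ConvACs and their weak and strong dense gains $G_w$ and $G_s$. For depth $L>1$, initial width $r\le M$, decay $\lambda\le1$ and growth rate $k>0$, Theorems 5.1 to 5.3 of [S] make the following claims.

- **(S1)** $G_w\le M/(\lambda r)$.
- **(S2)** If $k=1$, then $G_w\le\min\big(1+1/\lambda,\ M/(\lambda r)\big)$.
- **(S3)** If $k=1$ and $r\le\sqrt M/(1+\lambda)$, then the value in (S2) is attained, with strong dense gain $G_s=1+1/\lambda$.

The argument in [S], the only one we know of, rests on three lemmas and a corollary about CP ranks, and tracks these ranks through every layer of both circuits.

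Other work on ConvACs suggests a more direct route. Cohen & Shashua (2017) bounded matricization ranks in terms of layer widths and showed that these ranks are maximal for almost all weights. Levine et al. (2017) expressed such bounds as minimum cuts. Closest to our argument, Sharir & Shashua (2018) separated overlapping from non-overlapping circuits by cutting the input in half and exhibiting one good choice of weights. We use their strategy. Our contribution is the choice of weights for dense circuits, in which the even and the odd layers carry two separate families of basis tensors to the output.

In this work we prove the strong gain in (S3), with its square-root hypothesis removed. Whether it can be removed was left open in [S]. We do not prove (S1) or (S2) as stated, because both are false. In fact (S2) fails throughout the regime of (S3), so (S3) cannot be read as saying that $1+1/\lambda$ is the *largest* gain. That reading becomes true if the dense connections forward at most $r/\lambda$ input features, and we prove this too.

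Section 2 fixes notation. Sections 3 and 4 describe standard and dense circuits, and Section 5 states the results. All proofs are in the appendices, and none uses a result of [S].

## 2 PRELIMINARIES

Let $[n]=\{1,\dots,n\}$, and let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^M$. A word $w=d_1\cdots d_n$ over $[M]$ names the basis tensor $\mathbf e_w=\mathbf e_{d_1}\otimes\cdots\otimes\mathbf e_{d_n}$.

For $\mathcal A\in(\mathbb R^M)^{\otimes N}$, the *matricization* $[\mathcal A]_n$ has the entry $\mathcal A_{d_1,\dots,d_N}$ in row $d_1\cdots d_n$ and column $d_{n+1}\cdots d_N$. We regard its columns as tensors of order $n$. All ranks in our proofs are matrix ranks.

## 3 CONVOLUTIONAL ARITHMETIC CIRCUITS AS TENSOR DECOMPOSITIONS

A ConvAC of depth $L$ takes $N=2^L$ patches and assigns to each class $y$ the score

$$h_y(\mathbf x_1,\dots,\mathbf x_N)=\sum_{d_1,\dots,d_N=1}^M\mathcal A^y_{d_1,\dots,d_N}\prod_{i=1}^Nf_{d_i}(\mathbf x_i).$$

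As usual, the features $f_1,\dots,f_M$ are fixed and linearly independent, so realizing $h_y$ is the same as realizing $\mathcal A^y$.

In a *standard* ConvAC with widths $r_0,\dots,r_{L-1}$, channel $\gamma\in[r_l]$ of layer $l$ holds a tensor $\phi^{l,j,\gamma}$ at each location $j\in[N/2^l]$. The vectors $\phi^{0,j,\gamma}\in\mathbb R^M$ are free weights, and

$$\phi^{l,j,\gamma}=\sum_{\alpha=1}^{r_{l-1}}a^{l,j,\gamma}_\alpha\,\phi^{l-1,2j-1,\alpha}\otimes\phi^{l-1,2j,\alpha}\qquad(1\le l\le L).\tag{1}$$

Layer $L$ is the output, with $\mathcal A^y=\phi^{L,1,y}$.

## 4 DENSELY CONNECTED ARITHMETIC CIRCUITS

With growth rate $k$, each layer also reads the $k$ layers before its predecessor, after product pooling. We treat the forwarded input features as a layer $-1$ of width $r_{-1}=m$, with $\phi^{-1,i,\alpha}=\mathbf e_\alpha$ for $i\in[N]$ and $\alpha\in[m]$. **The model of [S] has $m=M$.** We allow $r_0\le m\le M$ in order to show what these features contribute.

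Location $j$ of layer $l\ge0$ covers the patches $(j-1)2^l+1,\dots,j2^l$, and location $i$ of layer $-1$ covers patch $i$. For $-1\le p\le l$, product pooling of channel $\alpha$ of layer $p$ gives

$$\Pi^{l,j}_{p,\alpha}=\bigotimes_i\phi^{p,i,\alpha},$$

where $i$ runs in order over the locations of layer $p$ that lie within location $j$ of layer $l$. The dense circuit replaces (1) by

$$\phi^{l,j,\gamma}=\sum_{p=\max(-1,\,l-1-k)}^{l-1}\ \sum_{\alpha=1}^{r_p}a^{l,j,\gamma}_{p,\alpha}\,\Pi^{l,j}_{p,\alpha}.\tag{2}$$

These are the connections whose weights are counted in Appendix B.4 of [S]. Remark 1 covers two other descriptions used in [S]. We say that a channel *copies* an earlier channel if its sum (2) has weight one on that channel and zero on all others.

The following proposition makes precise the "virtual widths" observed in Section 4 of [S].

**Proposition 1** *The score functions of a dense ConvAC can be realized by a standard ConvAC with widths*
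$$\tilde r_l=\sum_{p=\max(-1,\,l-k)}^{l}r_p .$$

**Proof** See Appendix B.1.

## 5 PRACTICAL IMPLICATIONS

An $(L,r,\lambda,k)$ ConvAC has growth rate $k$ and positive integer widths $r_l=\lambda^lr$ for $0\le l<L$. Throughout we assume $L\ge2$, $r\le M$ and $0<\lambda\le1$. As in [S], the initial width $r'$ of a competing standard circuit may be real. Its layer $l$ then has $\lfloor\lambda^lr'\rfloor$ channels.

**Definition 1** (after [S]) *Draw the weights of an $(L,r,\lambda,k)$ ConvAC from a distribution with a positive density. A number $G$ is a weak dense gain if, with positive probability, no $(L,r',\lambda,0)$ ConvAC with $r'<Gr$ realizes the resulting score functions. It is a strong dense gain if this probability is one.*

The first two theorems replace (S1) and (S2).

**Theorem 5.1** *For $k\ge1$, every weak dense gain satisfies*
$$G_w\le\sum_{q=0}^{k-1}\lambda^{-q}+\lambda^{1-k}\max\Big(\frac1\lambda,\frac mr\Big).$$

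**Theorem 5.2** *For $k=1$, every weak dense gain satisfies $G_w\le1+\max(1/\lambda,\ m/r)$.*

The third is the main theorem.

**Theorem 5.3** *For $k=1$ and $M\ge2$, the circuit has strong dense gain $G_s=1+1/\lambda$. If moreover $m\le r/\lambda$, it has no larger gain, weak or strong.*

**Proof** See Appendix B.2 for all three theorems.

The hypothesis of (S3) implies $M\ge2$ and $(1+\lambda)r\le M$. The latter makes the minimum in (S2) equal to $1+1/\lambda$. Thus Theorem 5.3 with $m=M$ gives the gain asserted in (S3). When all features are forwarded, however, larger gains occur.

**Proposition 2** *Let $k=1$ and $m=M$.*

*(a) The circuit has strong dense gain $M/r$.*

*(b) If $r_1\ge2$ and $2r\le M$, it has strong dense gain $1+M/r$.*

**Proof** See Appendix B.3.

These results determine the status of the upper bounds in the model of [S].

- **(S1) is false.** For $L=M=r=2$ and $\lambda=k=1$, it asserts $G_w\le1$, whereas Theorem 5.3 gives the gain $2$. By Theorem 5.2, (S1) does hold for $k=1$ whenever $(1+\lambda)r\le M$ and $\lambda(M+r)\le M$.
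- **(S2) is false throughout the regime of (S3).** Since $\lambda r=r_1\ge1$, in that regime we have
$$M/r\ge(1+\lambda)^2r\ge(1+\lambda)^2/\lambda>1+1/\lambda .$$
For example, $M=4$ and $r=\lambda=1$ give the gain $4$, against a claimed bound of $2$.
- **The corrected bound is attained.** In the regime of (S3), if $r_1\ge2$, then $M\ge r^2\ge2r$. Proposition 2(b) and Theorem 5.2 then show that the largest gain is exactly $1+M/r$, and that it is strong.

The discrepancy comes from two steps in Appendix B.3 of [S]. Realizability is inferred there from equality of CP ranks, which does not imply it. Also, $r_l+r_{l-1}$ is replaced by $(1+\lambda)^lr$, which among other things loses the $M$ forwarded features.

Finally, no upper bound that is independent of $k$ and $L$, as (S1) is, can hold.

**Proposition 3** *For $M\ge2$ and $1\le k<L$, the circuit has strong dense gain $\sum_{q=0}^k\lambda^{-q}\ge k+1$. If $m\le r/\lambda$, this equals the bound of Theorem 5.1.*

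**Proof** See Appendix B.4.

## A PRELIMINARY LEMMAS

Both lemmas are standard. Compare Lemma 1 of Sharir & Shashua (2018) and Claim 2 of Cohen & Shashua (2017).

**Lemma 1** *In a standard ConvAC, for $0\le l<L$, the columns of $[\mathcal A^y]_{2^l}$ lie in the span of the tensors $\phi^{l,1,\alpha}$, $\alpha\in[r_l]$. In particular, this matrix has rank at most $r_l$.*

**Proof** Expanding the first factor in (1) down to layer $l$ gives $\mathcal A^y=\sum_{\alpha=1}^{r_l}\phi^{l,1,\alpha}\otimes\mathcal T_\alpha$ for some tensors $\mathcal T_\alpha$. ∎

**Lemma 2** *If a matrix whose entries are polynomials in the weights has rank at least $s$ for one choice of weights, then it has rank at least $s$ almost surely.*

**Proof** Some $s\times s$ minor is a nonzero polynomial. The zero set of a nonzero real polynomial has Lebesgue measure zero (Caron & Traynor, 2005). ∎

## B DEFERRED PROOFS

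### B.1 PROOF OF PROPOSITION 1

Let layer $l$ of the standard circuit hold, at location $j$, the $\tilde r_l$ tensors $\Pi^{l,j}_{p,\alpha}$ with $\max(-1,l-k)\le p\le l$. For $l=0$ these are vectors, so we may choose them as weights.

For $l\ge1$, pooling the previous layer produces exactly the tensors on the right of (2), because
$$\Pi^{l-1,2j-1}_{p,\alpha}\otimes\Pi^{l-1,2j}_{p,\alpha}=\Pi^{l,j}_{p,\alpha}.$$
Each required tensor with $p<l$ is one of these. Each tensor $\Pi^{l,j}_{l,\gamma}=\phi^{l,j,\gamma}$, including the outputs, is a linear combination of them. ∎

### B.2 PROOF OF THEOREMS 5.1 TO 5.3

**Theorems 5.1 and 5.2.** Let $U$ be the bound in Theorem 5.1. The ratio $\tilde r_l/r_l$ equals $\sum_{q=0}^k\lambda^{-q}$ for $l\ge k$, and $\sum_{q=0}^l\lambda^{-q}+\lambda^{-l}m/r$ for $l<k$. Since $\lambda\le1$, both are at most $U$. By Proposition 1, with unused channels set to zero, the $(L,Ur,\lambda,0)$ ConvAC realizes every function of the dense circuit. So no $G>U$ is a weak gain. Theorem 5.2 is the case $k=1$. ∎

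**Theorem 5.3.** Let $\gamma'$ be the cyclic successor of $\gamma$ in $[M]$, so that $\gamma'\ne\gamma$. Choose the weights as follows.

1. Channel $\gamma$ of layer $0$ holds $\mathbf e_\gamma$ at odd locations and $\mathbf e_{\gamma'}$ at even locations.
2. For $1\le l<L$, channel $\gamma$ of layer $l$ copies channel $\gamma$ of layer $l-2$, which exists because $r_l\le r_{l-2}$.
3. All output weights equal one.

Pooled over all patches, channel $\gamma$ of an odd layer is $\mathbf e_{\gamma\gamma\cdots\gamma\gamma}$, inherited from layer $-1$. Channel $\gamma$ of an even layer is $\mathbf e_{\gamma\gamma'\cdots\gamma\gamma'}$, inherited from layer $0$. The output adds up the channels of layers $L-1$ and $L-2$, one odd and one even. As $N/2$ is even, each of these words has two equal halves, so

$$\mathcal A^y=\sum_{w\in S}\mathbf e_w\otimes\mathbf e_w ,\tag{3}$$

where $S$ consists of $r_{L-1}+r_{L-2}$ words of length $N/2$, distinguished by their first two letters.

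Hence $[\mathcal A^y]_{N/2}$ is diagonal of rank $r_{L-1}+r_{L-2}$. By Lemma 2, its rank is at least this large for almost all weights. By Lemma 1, a standard circuit realizing such a tensor must have

$$\lambda^{L-1}r'\ \ge\ r_{L-1}+r_{L-2}\ =\ \lambda^{L-1}\Big(1+\frac1\lambda\Big)r .$$

So $1+1/\lambda$ is a strong gain. If $m\le r/\lambda$, Theorem 5.2 excludes any larger one. ∎

### B.3 PROOF OF PROPOSITION 2

**(a)** Using the forwarded features, let channel $1$ of layer $1$ hold $\mathcal I=\sum_{d=1}^M\mathbf e_d\otimes\mathbf e_d$ at every location. Let every later layer, including the output, copy channel $1$ of its predecessor. Then $\mathcal A^y=\mathcal I^{\otimes N/2}$, and $[\mathcal A^y]_1$ has rank $M$. By Lemmas 2 and 1, almost surely every standard realization has $r'\ge M$.

**(b)** We use the classical substitution method (see Bürgisser et al., 1997). Put $\mathbf u_\alpha=\phi^{0,1,\alpha}$, $\mathbf v_\alpha=\phi^{0,2,\alpha}$ and $V=(\mathbf v_1\cdots\mathbf v_r)$. Let $D_\gamma$ be the diagonal matrix formed by the terms with $p=-1$ in $\phi^{1,1,\gamma}$. Let $W$ be the column space of $[\mathcal A^y]_2$, viewed as a space of $M\times M$ matrices.

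Lemma 1, applied to the standard circuit built in B.1, shows that $W$ lies in the span of the $r_0+r_1$ matrices $\mathbf u_\alpha\mathbf v_\alpha^{\mathrm T}$ and $D_\gamma$. By Lemma 2, two further facts hold almost surely.

- *These matrices form a basis of $W$.* Let $\mathcal T$ be the tensor (3) for depth two. Produce it in channel $1$ at every location of layer $2$, and copy that channel up to the output. Then $\mathcal A^y=\mathcal T^{\otimes N/4}$ and $\dim W=r_0+r_1$.
- *$D_1$ is invertible, and $(D_1V\ \ D_2V)$ has rank $2r$.* For the first assertion take $D_1=I$. For the second take $\mathbf v_\alpha=\mathbf e_\alpha+\mathbf e_{r+\alpha}$, let $D_1$ project onto the first $r$ coordinates, and let $D_2=I-D_1$.

Assume both facts, and suppose that a standard circuit with $n<M+r$ channels in layer $0$ realizes $\mathcal A^y$. By Lemma 1 and (1), $W$ lies in the span of $n$ matrices $\mathbf p_i\mathbf q_i^{\mathrm T}$. By the Steinitz exchange lemma, we can replace $r$ of them by the independent matrices $\mathbf u_\alpha\mathbf v_\alpha^{\mathrm T}$ without changing the span. Only $n-r<M$ of the vectors $\mathbf p_i$ remain, so some $\mathbf z\ne0$ is orthogonal to all of them.

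Expand $D_1$ and $D_2$ in the new spanning family, transpose, and apply to $\mathbf z$. This gives $D_1\mathbf z=V\mathbf s$ and $D_2\mathbf z=V\mathbf t$ for some $\mathbf s,\mathbf t\in\mathbb R^r$. Diagonal matrices commute, so $D_2V\mathbf s=D_1V\mathbf t$, which forces $\mathbf s=\mathbf t=0$. Then $D_1\mathbf z=0$, a contradiction. Hence $r'\ge M+r$. ∎

**Remark 1** For $k=1$ and $m=M$, [S] describes the dense circuit in two further ways. The strong gains $1+1/\lambda$ and $M/r$ hold under both. Hence so do our proof of (S3) and our counterexamples.

First, Appendix B.3 of [S] treats the circuit as a standard one with widths $r_l+r_{l-1}$. By Proposition 1, that circuit realizes both (3) and $\mathcal I^{\otimes N/2}$, and Lemmas 1 and 2 apply as before.

Second, equations (8) and (9) of [S], read in the standard basis, put $\mathbf e_\alpha^{\otimes2^l}$ in place of $\Pi^{l,j}_{l-2,\alpha}$. Part (a) above is unaffected. In step 2 of the proof of Theorem 5.3, copy layer $l-1$ instead of layer $l-2$. The output then adds $r_{L-1}$ alternating words and $r_{L-2}$ constant words, which again gives (3).

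### B.4 PROOF OF PROPOSITION 3

We extend the proof of Theorem 5.3 from two families of words to $k+1$, using the familiar period-doubling construction. Keep layer $0$ as in that proof. For $1\le l\le L-2$, let channel $\gamma$ of layer $l$ copy channel $\gamma$ of layer $l-1$ at odd locations, and of layer $l-2$ at even locations. For $-1\le l\le L-2$ we then have $\Pi^{L,1}_{l,\gamma}=\mathbf e_{w(l,\gamma)}$, where $w(l,\gamma)$ is a word beginning with $\gamma$.

The least cyclic period of $w(l,\gamma)$ is $2^{l+1}$. This is clear for $l=-1$ and $l=0$. For $l\ge1$, by induction, $w(l-1,\gamma)=uu\cdots$ and $w(l-2,\gamma)=vv\cdots$ for distinct words $u,v$ of length $2^l$. So $w(l,\gamma)=uvuv\cdots$, whose least period divides $2^{l+1}$ but not $2^l$. It follows that all these words are distinct and that each has two equal halves.

Finally, let channel $\gamma$ of layer $L-1$ copy channel $\gamma$ of layer $L-2-k\ge-1$, and set all output weights to one. The output reads layers $L-1-k,\dots,L-1$, so it receives no word twice. It therefore has the form (3), with

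$$|S|=\sum_{q=0}^kr_{L-1-q}=\lambda^{L-1}r\sum_{q=0}^k\lambda^{-q}.$$

By Lemmas 2 and 1, almost surely every standard realization has $r'\ge r\sum_{q=0}^k\lambda^{-q}$. ∎
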